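# Where Can the Four Axioms of Dependence Hold?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Móri and Székely asked for a dependence measure that satisfies their four axioms in arbitrary metric spaces. Their earth mover's correlation satisfies two of the axioms and weaker forms of the other two. We determine how far this can be improved in complete separable metric spaces. Call a measure *intrinsic* if, like distance correlation, it is invariant under similarities that are defined only on the supports of the variables. An intrinsic measure with all four properties exists if and only if the space is, up to scale, a Euclidean space with its metric raised to a power $0<\alpha\le1$, an ultrametric space of $p$-adic type, or a finite equilateral space. On each of these spaces distance correlation already satisfies the axioms. We also characterize the spaces where some measure, intrinsic or not, satisfies them. There is no such measure on $C[0,1]$, or on $\ell_p$ or $L_p[0,1]$ for $1\le p<\infty$, even if $p=2$.

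## 1. Introduction: Can the goal be reached?

Let $(\mathcal M,\delta)$ be a complete separable metric space with at least two points. A *similarity* of $\mathcal M$ is a bijection of $\mathcal M$ that multiplies every distance by a constant $c>0$, its *ratio*. An *isometry* is a similarity of ratio $1$. All random variables will be $\mathcal M$-valued and nondegenerate, with finite first moment. A dependence measure assigns a number $\Delta(X,Y)\in[0,1]$ to the joint law of each pair. The axioms of Móri and Székely [12, 13] are as follows.

- **(a)** $\Delta(X,Y)=0$ exactly when $X$ and $Y$ are independent.
- **(b)** $\Delta(f(X),g(Y))=\Delta(X,Y)$ for all similarities $f,g$ of $\mathcal M$.
- **(c)** $\Delta(X,Y)=1$ exactly when $Y=f(X)$ almost surely for a similarity $f$ of $\mathcal M$.
- **(d)** If $(X_n,Y_n)\to(X,Y)$ in distribution and the second moments stay bounded, then $\Delta(X_n,Y_n)\to\Delta(X,Y)$.

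Distance correlation, $\operatorname{dCor}$, was introduced in [18]. It satisfies (a) in spaces of strong negative type, but not in general [11]. The aim of [13] was a measure with properties (a)–(d) in every metric space. The earth mover's correlation defined there satisfies (a) and (d), the case $f=g$ of (b), and the "if" part of (c). It was conjectured to satisfy all four axioms in Banach spaces.

Nies, Staudt and Munk [16] showed that the earth mover's correlation equals $1$ whenever one variable is a $1$-Lipschitz function of the other. They also found a renormalization that satisfies (a), (b) and (d), and equals $1$ exactly when $Y$ is the image of $X$ under a similarity *of the support of $X$*. See also the survey [5]. Axiom (c) asks for a similarity of the whole space, and an example in [13] already shows that the difference matters.

**Definition 1.1.** A *partial similarity* is a map $f:A\to\mathcal M$, defined on a set $A\subset\mathcal M$ with at least two points, that multiplies every distance by a constant $c>0$. A dependence measure is *intrinsic* if $\Delta(f(X),g(Y))=\Delta(X,Y)$ for all partial similarities $f,g$ defined on the supports of $X$ and $Y$, respectively.

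Suppose a measure is computed from the distances among copies of $X$ and the distances among copies of $Y$, and does not depend on the two units of length. Then it is intrinsic. This covers distance correlation and the coefficient of [16]. Remark 3.1 shows that a single definition meant for all spaces is necessarily intrinsic, if it satisfies (b) and is unaffected by enlarging the space.

For an integer $m\ge2$ and a real $q>1$, let $\mathbb U(m,q)$ be the set of sequences $(x_n)_{n\in\mathbb Z}$ in $\{0,\dots,m-1\}$ that vanish for all large $n$. The distance of two distinct sequences is $q^{\max\{n:\,x_n\ne y_n\}}$. Thus $\mathbb U(p,p)$ is the space of $p$-adic numbers. Our main result is the following.

**Theorem 1.1.** *For a complete separable metric space $\mathcal M$ with at least two points, the following are equivalent.*

1. *Some intrinsic dependence measure on $\mathcal M$ satisfies* (a)–(d).
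2. *Every partial similarity extends to a similarity of $\mathcal M$.*
3. *After its metric is multiplied by a constant, $\mathcal M$ is isometric to one of the following spaces:*
   - *$\mathbb R^n$ with the metric $|x-y|^\alpha$, where $n\ge1$ and $0<\alpha\le1$;*
   - *$\mathbb U(m,q)$;*
   - *a finite set in which all nonzero distances equal $1$.*
4. *Distance correlation satisfies* (a)–(d) *on $\mathcal M$.*

So no intrinsic measure extends the four axioms to even one complete separable space where distance correlation fails them. A measure that consults the surrounding space can do more, but it also falls short of the goal.

**Theorem 1.2.** *A complete separable metric space $\mathcal M$ with at least two points carries a dependence measure satisfying* (a)–(d) *if and only if the following holds.*

**(L)** *A partial similarity that is, on its domain, the pointwise limit of a sequence of similarities of $\mathcal M$ extends to a similarity of $\mathcal M$.*

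*If* (L) *fails, then* (c) *and* (d) *already contradict each other.*

The substantial implication in Theorem 1.1 is $2\Rightarrow3$. Its closest relatives concern the extension of isometries. Birkhoff [1] classified the spaces with this property under a uniqueness assumption on geodesics. Busemann [4], Wang [22] and Tits [19] treated locally compact connected spaces; see also [15]. Lebedeva and Petrunin [10] treated length spaces in which the distance matrices of $n$-tuples form a closed set for every $n$, and gave nonseparable real trees as further examples. Ultrametric spaces are treated in [14].

We assume none of these properties. In particular, local compactness has to be proved. This step, carried out in Section 4, is new as far as we know.

**Remark 1.1.** Definition 1.1 of [13] does not require similarities to be onto. In that reading, (b) and (c) force them to be onto. Indeed, let $X$ have full support. Then $\Delta(f(X),X)=\Delta(X,X)=1$, so $g\circ f$ is the identity for some injective $g$, and hence $f$ is onto. A space with property 2 has no other similarities either. Thus Theorem 1.1 and our nonexistence statements for (a)–(d) hold in both readings.

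## 2. How far can we go with an arbitrary measure?

As in [13], write $\operatorname{eVar}(X)=\mathbb E\,\delta(X,X')$, where $X'$ is an independent copy of $X$.

**Proof of Theorem 1.2.** Suppose that (c) and (d) hold, and let similarities $f_n$ converge pointwise on $A$ to a partial similarity $f$. Choose a variable $X$ with finite second moment whose possible values form a countable dense subset of $A$. The ratios of the $f_n$ converge, so the variables $f_n(X)$ have bounded second moments. Therefore
$$\Delta(X,f(X))=\lim\Delta(X,f_n(X))=1 .$$
By (c), $f$ agrees with a similarity on a dense subset of $A$, and hence on $A$.

Conversely, assume (L). Let $R(X,Y)$ be the earth mover's distance between the joint law and the product of its marginals for the metric
$$\frac{\delta(x,x')}{\operatorname{eVar}(X)}+\frac{\delta(y,y')}{\operatorname{eVar}(Y)} .$$
This is the coefficient of [16]. Define
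$$D(X,Y)=\inf_f\frac{\mathbb E\,\delta(Y,f(X))}{\operatorname{eVar}(Y)},\qquad \Delta=\frac{R}{R+D},$$
where $f$ runs over the similarities of $\mathcal M$. Both $R$ and $D$ have the invariance (b), and $R$ vanishes exactly under independence. If $f$ has ratio $c$, the triangle inequality gives
$$|c\operatorname{eVar}(X)-\operatorname{eVar}(Y)|\le2\,\mathbb E\,\delta(Y,f(X)).\tag{2.1}$$

Suppose $D(X,Y)=0$. There are similarities $f_n$ with $f_n(X)\to Y$ in mean and almost surely. By (2.1) their ratios have a positive finite limit. On the set where the $f_n$ converge, their limit is therefore a partial similarity, and (L) extends it. Hence $D=0$ exactly when $Y=f(X)$ for a similarity $f$. In that case $X$ and $Y$ are dependent, so $R>0$. Thus $\Delta$ is well defined and satisfies (a)–(c).

In the situation of (d) the laws converge in earth mover's distance [21, Theorem 6.9]. We may therefore couple the variables so that $\mathbb E\,\delta(X_n,X)+\mathbb E\,\delta(Y_n,Y)\to0$. It follows that the two variances and $R$ converge.

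In the definition of $D$ we need only those $f$ that do at least as well as the identity. By (2.1) their ratios are bounded by one constant $L$, for all the pairs $(X_n,Y_n)$ and for $(X,Y)$. For every $f$ of ratio at most $L$,
$$\big|\mathbb E\,\delta(Y_n,f(X_n))-\mathbb E\,\delta(Y,f(X))\big|\le\mathbb E\,\delta(Y_n,Y)+L\,\mathbb E\,\delta(X_n,X).$$
So $D$ converges too, and (d) holds. ∎

**Corollary 2.1.** *The four axioms can be satisfied on every space whose closed balls are compact. They cannot be satisfied on $c_0$, on $C[0,1]$, or on $\ell_p$ or $L_p[0,1]$ for $1\le p<\infty$.*

**Proof.** If closed balls are compact, (L) follows by applying the Arzelà–Ascoli theorem to the approximating similarities and to their inverses.

In each of the other spaces we find isometries that converge pointwise to a map that is not onto. This violates (L) with $A=\mathcal M$.

- In $c_0$ and $\ell_p$, the maps $x\mapsto(x_n,x_1,\dots,x_{n-1},x_{n+1},\dots)$ converge to $x\mapsto(0,x_1,x_2,\dots)$.
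- In $L_p[0,1]$, write $t$ in binary digits and put $\sigma_n(t)=(t_2,\dots,t_n,t_1,t_{n+1},\dots)$ and $\sigma(t)=(t_2,t_3,\dots)$. Then $x\circ\sigma_n\to x\circ\sigma$, because functions of finitely many digits are dense.
- In $C[0,1]$, put $\varphi(t)=\min\{2t,1\}$ and $\varphi_n(t)=(1-1/n)\varphi(t)+t/n$. Then $x\circ\varphi_n\to x\circ\varphi$. ∎

In particular, the assertion in [13] that distance correlation satisfies the axioms in separable Hilbert spaces needs a qualification. In infinite dimension the similarity in (c) must be allowed to be partial.

**Example 2.2.** In $C[0,1]$ the conflict appears for two-valued variables. Let $X$ be the zero function or the function $t\mapsto t$, each with probability $1/2$. Axiom (c) gives $\Delta(X,X\circ\varphi_n)=1$, so (d) gives $\Delta(X,X\circ\varphi)=1$. By the Mazur–Ulam and Banach–Stone theorems, a similarity fixing $0$ has the form $x\mapsto c\,x\circ\tau$, where $c\ne0$ and $\tau$ is a homeomorphism. It cannot send $t\mapsto t$ to the noninjective function $\varphi$.

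## 3. What does an intrinsic measure say about the space?

We first explain why Definition 1.1 suits the goal of [13].

**Remark 3.1.** Suppose a rule assigns a dependence measure satisfying (b) to every complete separable metric space, and its values do not change under isometric embeddings of one space into another. Then these measures are intrinsic.

To see this, let $f$ be a partial similarity of ratio $c$ on a closed set $A$. Give $\mathcal M\times\{n\}$ the metric $c^n\delta$ for $n\in\mathbb Z$, and glue $(x,n+1)$ to $(f(x),n)$ for all $x\in A$. This is a chain of gluings along isometric closed sets, so $\mathcal M=\mathcal M\times\{0\}$ embeds isometrically in the completion of the result [2, Chapter I.5]. The shift $(x,n)\mapsto(x,n+1)$ is a similarity of that space and extends $f$. Now apply (b) there, to one variable at a time.

In Theorem 1.1 the implication $4\Rightarrow1$ is clear. We prove the other short implications next.

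**Proof of $1\Rightarrow2$.** A partial similarity $f$ extends to the closure of its domain $A$. Take $X$ as in the first part of the proof of Theorem 1.2. Then $\Delta(X,f(X))=\Delta(X,X)=1$, and (c) provides the extension. ∎

**Proof of $3\Rightarrow2$ and $3\Rightarrow4$.** Property 2 is classical for $\mathbb R^n$, is unaffected by taking a power of the metric, and is trivial for finite equilateral spaces.

In $\mathbb U(m,q)$ we may compose with a shift and assume that $f:A\to\mathcal M$ has ratio $1$. Each closed ball of radius $q^n$ consists of $m$ balls of radius $q^{n-1}$, its *children*. If a ball meets $A$, then $f$ determines an image ball of the same radius, and an injection of the children that meet $A$ into the children of the image. Complete each of these injections to a bijection, and continue with arbitrary bijections inside the balls that miss $A$. This defines an isometry extending $f$.

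All the listed spaces have strong negative type. For $|x-y|^\alpha$ see [11, 18]. In a separable ultrametric space the closed balls of radius $t$ form a countable partition $\mathcal B_t$, and
$$\iint\delta\,d(\mu-\nu)^2=-\int_0^\infty\sum_{B\in\mathcal B_t}\big(\mu(B)-\nu(B)\big)^2\,dt .$$
This is negative unless $\mu=\nu$. Hence distance correlation satisfies (a) by [11]. Axiom (b) is immediate.

For (c) and (d) we recall the standard arguments. Let $\delta_X$ be the kernel $\delta$, doubly centered with respect to the law of $X$. Then $\operatorname{dCov}^2(X,Y)=\mathbb E\,\delta_X(X,X')\delta_Y(Y,Y')$, where primes denote independent copies of the pair, and
$$\delta(x,x')=\delta_X(x,x')-\tfrac12\delta_X(x,x)-\tfrac12\delta_X(x',x').$$
If $\operatorname{dCor}(X,Y)=1$, equality in the Cauchy–Schwarz inequality and continuity give $\delta_Y(y,y')=c\,\delta_X(x,x')$, with $c>0$, for all $(x,y),(x',y')$ in the support of the pair. The support is then the graph of a partial similarity, which extends by property 2. The converse is clear, so (c) holds.

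Finally, fix a point $o$ and put $\kappa(x,x')=\delta(x,o)+\delta(x',o)-\delta(x,x')$. Then
$$\operatorname{dCov}^2(X,Y)=\mathbb E\,\kappa(X,X')\kappa(Y,Y')+\mathbb E\,\kappa(X,X')\,\mathbb E\,\kappa(Y,Y')-2\,\mathbb E\,\kappa(X,X')\kappa(Y,Y'').$$
We have $0\le\kappa(x,x')\le2\min\{\delta(x,o),\delta(x',o)\}$. So the first and last integrands are at most $4\delta(X',o)\delta(Y,o)$, a product of independent factors. Bounded second moments thus make all the integrands uniformly integrable, and (d) follows. ∎

It remains to prove $2\Rightarrow3$. **From here to the end of Section 4, property 2 is assumed.** In particular, any ordered pair of distinct points can be sent to any other by a similarity, and any point to any other by an isometry. Put
$$\theta=\inf_{x\ne y,\ z}\frac{\max\{\delta(x,z),\delta(z,y)\}}{\delta(x,y)}\in\big[\tfrac12,1\big].$$
The value $\theta=1$ means that $\mathcal M$ is ultrametric.

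**Lemma 3.1.** *If $\theta=1$, then up to scale $\mathcal M$ is a finite equilateral space or some $\mathbb U(m,q)$.*

**Proof.** We begin with a familiar observation (compare [1, 10]): $\mathcal M$ has no infinite equilateral subset. Otherwise there is a maximal such set $A$. For $a\in A$, a bijection $A\to A\setminus\{a\}$ extends to an isometry $h$, and $h^{-1}(a)$ could be added to $A$.

Rescale so that $1$ is a distance. The set $\Lambda$ of nonzero distances is then the group of ratios of similarities, and each element of $\Lambda$ occurs as a distance from each point. The group $\Lambda$ is trivial, cyclic, or dense in $(0,\infty)$. If it is trivial, $\mathcal M$ is equilateral and hence finite.

Suppose $\Lambda=q^{\mathbb Z}$ with $q>1$. The closed balls of radii $q^n$ are all similar, so they have the same number $m\ge2$ of children. Representatives of the children form an equilateral set, so $m$ is finite. Fix a point $o$. Number the children of each ball from $0$ to $m-1$, giving $0$ to the child containing $o$ when there is one. Recording the numbers of the balls that contain a point embeds $\mathcal M$ isometrically in $\mathbb U(m,q)$. By completeness the embedding is onto.To exclude the dense case we adapt the usual proof that a separable, densely valued field is not spherically complete [17]. Take $r_1>r_2>\dots>1$ in $\Lambda$ and a dense sequence $(z_n)$. Starting from any $x_1$, choose points with
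$$\delta(x_{n+1},x_n)=r_n,\qquad\delta(x_{n+1},z_n)>r_{n+1}.$$
To do so, take $w$ with $\delta(w,x_n)=r_n$, and $w'$ with $r_{n+1}<\delta(w,w')<r_n$. One of $w,w'$ will serve.

Also fix a point $o$ and choose $y_n$ with $\delta(y_n,o)=r_n$. For $i<j$ we have $\delta(x_i,x_j)=r_i=\delta(y_i,y_j)$, so some isometry $h$ sends every $y_n$ to $x_n$. Then $\delta(h(o),x_{n+1})=r_{n+1}$, which gives $\delta(h(o),z_n)>1$ for all $n$. This contradicts density. ∎

The next lemma uses Frink's chain argument [9]. For related results on powers of metrics see [20].

**Lemma 3.2.** *If $\theta=2^{-\alpha}<1$, then $\delta^{1/\alpha}$ is a metric, and with this metric $\mathcal M$ is a length space.*

**Proof.** Fix $0<s<1/\alpha$ and put $L=(\theta-2^{-1/s})^{-1}>0$. We claim that every chain $x_0,\dots,x_n$ satisfies
$$\delta(x_0,x_n)\le LW^{1/s},\qquad\text{where }W=\sum_{j=1}^n\delta(x_{j-1},x_j)^s.\tag{3.1}$$
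This is trivial for $n=0$. Otherwise choose $i<n$ so that the links before $x_i$ contribute at most $W/2$, and so do the links after $x_{i+1}$. By induction,
$$\theta\,\delta(x_0,x_n)\le\max\{\delta(x_0,x_i),\delta(x_i,x_n)\}\le L(W/2)^{1/s}+W^{1/s}=\theta LW^{1/s}.$$

Suppose $\delta^s$ violates the triangle inequality, so that $\delta(x,z)^s+\delta(z,y)^s=\gamma\,\delta(x,y)^s$ for some $x\ne y$, some $z$ and some $\gamma<1$. By similarity every pair of distinct points has such a third point. Repeated insertion gives chains from $x$ to $y$ with $W=\gamma^n\delta(x,y)^s\to0$, contrary to (3.1). So $\delta^s$ is a metric. Letting $s\to1/\alpha$ shows that $\delta^{1/\alpha}$ is one too.

The new metric is complete and has $\theta=1/2$. By similarity every pair of points has approximate midpoints, so $\mathcal M$ is a length space [3, Theorem 2.4.16]. ∎

## 4. Why must the space be locally compact?

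Passing to $\delta^{1/\alpha}$ does not change the partial similarities. So in this section $\mathcal M$ is a complete separable length space with property 2. By connectedness, for every point $x$ and every $0<\lambda<1$ there is a similarity of ratio $\lambda$ fixing $x$.

The model for the argument is infinite-dimensional Hilbert space, which embeds isometrically in the bisector of any two of its points. Such an embedding violates property 2. We shall construct one for $\mathcal M$ under the assumption that $\mathcal M$ is not locally compact. This requires three topological lemmas. Write $S^k$ for the boundary sphere of the closed unit ball $B^{k+1}$. All maps below are continuous.

**Lemma 4.1.** *Every map $f:S^k\to\mathcal M$ extends to $B^{k+1}$ with an image of diameter at most $7\operatorname{diam}f(S^k)$.*

**Proof.** For $k=0$ this holds in any length space. Let $k\ge1$, and assume the lemma for smaller $k$.

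We first describe a *prism construction*. Let $f_0,f_1:S^k\to\mathcal M$ be uniformly within $\varepsilon$ of each other, and regard them as one map on $S^k\times\{0,1\}$. Triangulate $S^k$ so finely that both images of every simplex have diameter at most $\varepsilon$. Using the induction hypothesis, extend the map over the prisms $\sigma\times[0,1]$ with $\dim\sigma<k$, in order of dimension. The boundary of a prism over an $i$-simplex, $i\le k$, then has an image of diameter at most $A_i\varepsilon$, where $A_0=2$ and $A_i=2+14A_{i-1}$.

Now let $K=f(S^k)$ have diameter $d>0$, fix $x\in K$, and put $\varepsilon=d/(2A_k)$. For each $\lambda\in(1/2,1)$ choose a similarity $g_\lambda$ of ratio $\lambda$ fixing $x$. The space $C(K,\mathcal M)$ is separable in the uniform metric. Hence there are $\lambda<\lambda'$ such that $g_\lambda$ and $g_{\lambda'}$ are within $\varepsilon/2$ on $K$. The similarity $g=g_{\lambda'}^{-1}g_\lambda$ fixes $x$, has ratio less than $1$, and moves each point of $K$ by at most $\varepsilon$.

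Choose $N$ with $\operatorname{diam}g^N(K)\le d/2$. Write $B^{k+1}$ as the union of a collar $S^k\times[0,N]$ and an inner ball. Define the extension as $g^j\circ f$ on $S^k\times\{j\}$. Consecutive maps are within $\varepsilon$, so the prism construction applies between them.

We have now divided $B^{k+1}$ into finitely many closed $(k+1)$-cells, namely the top-dimensional prisms and the inner ball, and extended $f$ to their boundaries. The image of each boundary has diameter at most $d/2$ and lies within $3d/2$ of $x$.

Repeat this step in each cell, and continue indefinitely. A cell whose boundary has a one-point image is left undivided. For a cell of the $n$th generation, the image of the boundary has diameter at most $2^{-n}d$, and all values assigned later in the cell lie within $3\cdot2^{-n}d$ of this image.

A point that never lies on a boundary belongs to a unique nested sequence of cells. By completeness the images of their boundaries converge to a point, which we take as its value. Each closed cell of the $n$th generation then has an image of diameter at most $7\cdot2^{-n}d$. Those cells that contain a given point cover a neighborhood of it, so the extension is continuous. The case $n=0$ gives the diameter bound. ∎

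We can now fill the top-dimensional prisms as well. This gives, for every $k\ge0$:

**(4.1)** *If $f_0,f_1:S^k\to\mathcal M$ are uniformly within $\varepsilon$, they are homotopic inside the closed $7A_k\varepsilon$-neighborhood of $f_0(S^k)$.*

A nonempty space is *weakly contractible* if, for every $k\ge0$, each map of $S^k$ into it extends to $B^{k+1}$.

**Lemma 4.2.** *If $\mathcal M$ is not locally compact, then $P=\{(x,y)\in\mathcal M^2:x\ne y\}$ is weakly contractible.*

**Proof.** We first treat $\mathcal M\setminus\{x\}$, by a category argument in the manner of Effros [7]. Let $f:S^k\to\mathcal M\setminus\{x\}$. Extend it to a map $B^{k+1}\to\mathcal M$ by Lemma 4.1, and let $K$ be the compact image of the extension. Choose $\varepsilon>0$ with $7A_k\varepsilon<\operatorname{dist}(x,f(S^k))$. Let $V$ be the set of isometries that move each point of $K$ by at most $\varepsilon$, and note that $V=V^{-1}$.

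Since $C(K,\mathcal M)$ is separable, countably many translates $g_iV$ cover the isometry group. If $Vx\subset K$, then
$$\mathcal M=\bigcup_i g_iVx\subset\bigcup_i g_i(K).$$
By Baire's theorem $K$ would have an interior point, and by homogeneity $\mathcal M$ would be locally compact. So some $h\in V$ satisfies $x\notin h(K)$. The map $h\circ f$ is null-homotopic in $\mathcal M\setminus\{x\}$, and by (4.1) so is $f$.

We now use Weiss's lemma [23, Lemma 2.2]: *a microfibration with weakly contractible fibers is a Serre fibration.* A microfibration is a map for which homotopies of compact polyhedra can be lifted for a short initial time, starting from any given lift. The projection $P\to\mathcal M$ is one, because $P$ is open in $\mathcal M^2$. Its fibers $\mathcal M\setminus\{x\}$ and its base are weakly contractible. By the exact homotopy sequence, so is $P$. ∎

The point of the next lemma is that $r$ does not depend on $\eta$.

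**Lemma 4.3.** *Suppose $\mathcal M$ is not locally compact. Let $\psi:\mathcal M\to\mathbb R$ take both signs, and let $\pi:\mathcal M\to\mathbb R^n$. There is $r>0$ such that, for all sufficiently small $\eta>0$, the set $\{\psi=\eta\}$ contains a connected set of diameter at least $r$ on which $\pi$ is constant.*

**Proof.** Put $k=2n+2$. A map $\varphi:S^k\to\mathcal M$ with $\varphi(v)\ne\varphi(-v)$ for all $v$ is the same thing as a map $S^k\to P$ that turns $v\mapsto-v$ into the exchange of coordinates. Such a map exists by Lemma 4.2. Indeed, decompose $S^k$ into pairs of opposite cells, extend over one cell of each pair in order of dimension, and define the map on the other by symmetry.

Composing $\varphi$ with similarities of small ratio gives one such map into $\{\psi>0\}$ and another into $\{\psi<0\}$. Place them on the inner and outer boundaries of the shell $T=\{v\in\mathbb R^{k+1}:1\le|v|\le2\}$, and extend cell by cell in the same way. We obtain $\Phi:T\to\mathcal M$ with
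$$r:=\min_{v\in T}\delta(\Phi(v),\Phi(-v))>0 .$$
Fix any $\eta$ with $0<\eta<\min_{|v|=1}\psi(\Phi(v))$. Let $Z$ be the compact set $\Phi(T)\cap\{\psi=\eta\}$. Suppose that every component of every fiber of $\pi|_Z$ has diameter less than $r$.

In a compact metric space, a component is the intersection of its clopen neighborhoods. So each fiber splits into finitely many disjoint compact sets of diameter less than $r$. Enlarge these to disjoint open subsets of $Z$, still of diameter less than $r$. By compactness they cover the preimage in $Z$ of a neighborhood of the corresponding value of $\pi$.

Refine these neighborhoods to a finite open cover of $\pi(Z)\subset\mathbb R^n$ of multiplicity at most $n+1$. Pull it back to $Z$ and split its members as above. This gives a finite open cover of $Z$, of multiplicity at most $n+1$, by sets of diameter less than $r$. Its nerve has dimension at most $n$, so it embeds in $\mathbb R^{2n+1}$. A partition of unity then gives a map $\Theta:Z\to\mathbb R^{2n+1}$ such that
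$$\Theta(x)=\Theta(y)\quad\Longrightarrow\quad\delta(x,y)<r\qquad(x,y\in Z).\tag{4.2}$$
(See [8] for these standard facts about covers.) Extend $\Theta$ to $\mathcal M$ by Tietze's theorem.

The set
$$\Omega=\{|v|<1\}\cup\{v\in T:\psi(\Phi(v))+\psi(\Phi(-v))>2\eta\}$$
is a bounded symmetric open neighborhood of $0$ in $\mathbb R^{k+1}$. Its boundary lies in $T$, and there the displayed sum equals $2\eta$. The Borsuk–Ulam theorem [6, §4] says that any map from the boundary of such a set to $\mathbb R^k$ takes equal values at some pair $v,-v$.

Apply it to $(\psi\circ\Phi,\Theta\circ\Phi)$. The resulting points $\Phi(v)$ and $\Phi(-v)$ both lie in $Z$ and have the same image under $\Theta$. This contradicts (4.2) and the definition of $r$. ∎

**Theorem 4.4.** *A complete separable length space with property 2 is locally compact.*

**Proof.** Suppose not. Fix $b\ne b'$ and put
$$\beta(x)=\delta(x,b)-\delta(x,b'),\qquad E=\{\beta=0\}.$$
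The bisector $E$ is a nonempty proper closed set. By property 2 there is an isometry $s$ that fixes $E$ pointwise and exchanges $b$ and $b'$. It satisfies $\beta\circ s=-\beta$.

For a nonempty finite set $F\subset E$, let $H_F$ be the group of isometries fixing $F$ pointwise, and let $E_F=\bigcup_{h\in H_F}h(E)$. Note that $s\in H_F$.

*Step 1: $E_F$ is dense in $\mathcal M$.* Put $\pi(x)=(\delta(x,a))_{a\in F}$. By property 2 the fibers of $\pi$ are exactly the orbits of $H_F$. The function
$$\psi(x)=\operatorname{sign}\beta(x)\cdot\operatorname{dist}(x,E_F)$$
is continuous, because its second factor vanishes on $E$. It satisfies $\psi\circ s=-\psi$. If $E_F$ is not dense, then $\psi$ takes both signs. Lemma 4.3 then gives numbers $0<4\eta<r$ and a connected set $C\subset\{\psi=\eta\}$, of diameter at least $r$, that lies in a single orbit $O$.

The distance to $E_F$ is invariant under $H_F$, so it equals $\eta$ throughout $O$. In particular $O$ misses $E$. On the other hand, some $y\in O$ lies within $2\eta$ of a point of $E$. Since $s$ fixes that point,
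$$\delta(y,s(y))\le4\eta<r .$$

As $C$ is connected, it contains two points whose distance is exactly $\delta(y,s(y))$. These two points, and $y$ and $s(y)$, all have the same distances to the points of $F$. So by property 2 some $h\in H_F$ sends the two points to $y$ and $s(y)$. Then $h(C)$ is a connected subset of $O$ on which $\beta$ takes both signs. It must meet $E$, a contradiction.

*Step 2: a dense subset of $\mathcal M$ embeds isometrically in $E$.* Let $U_1,U_2,\dots$ be a base of nonempty open sets. We construct $x_j\in U_j$ and $y_j\in E$ with $\delta(x_i,x_j)=\delta(y_i,y_j)$ for all $i,j$. The first pair is arbitrary.

Given $n$ pairs, take an isometry $g$ with $g(x_i)=y_i$ for $i\le n$, and put $F=\{y_1,\dots,y_n\}$. By Step 1 there are $x_{n+1}\in U_{n+1}$, $y_{n+1}\in E$ and $h\in H_F$ with $g(x_{n+1})=h(y_{n+1})$. For $i\le n$,
$$\delta(y_{n+1},y_i)=\delta(h(y_{n+1}),y_i)=\delta(x_{n+1},x_i),$$
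as required.

By property 2 the map $x_j\mapsto y_j$ extends to an isometry of $\mathcal M$ onto itself. But the $x_j$ are dense, so its image lies in the proper closed set $E$. This contradiction proves the theorem. ∎

**End of the proof of Theorem 1.1.** Assume property 2. If $\theta=1$, apply Lemma 3.1. Otherwise, by Lemma 3.2 and Theorem 4.4, $(\mathcal M,\delta^{1/\alpha})$ is a complete, locally compact length space. By the Hopf–Rinow theorem [3] it is geodesic.

We can now quote the classical theorem of Busemann and Tits, in the form given in [15]; see also [10]. *A locally compact geodesic space in which every isometry between sets of at most three points extends to the whole space is, up to scale, a Euclidean space, a hyperbolic space or a round sphere.*

Spheres and hyperbolic spaces of dimension at least two have no similarity of ratio $1/2$, and neither has the circle. Hence $(\mathcal M,\delta^{1/\alpha})$ is a Euclidean space. ∎

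## 5. Conclusion

For complete separable spaces we now know how far the axiomatic result of [13] can be improved. If (c) is read on the support of $X$, all four axioms can always be met [16]. With (c) as stated, they can be met exactly under condition (L), which fails in the classical infinite-dimensional Banach spaces of Corollary 2.1. An intrinsic measure can meet them only on the three families of Theorem 1.1, where distance correlation already does. For example, on a finite-dimensional normed space that is not Euclidean the axioms are consistent, but no intrinsic measure satisfies them.

Independence of the units of length is an essential part of Definition 1.1. The earth mover's covariance divided by the *larger* of the two variances equals $1$ exactly for isometries between the supports [5]. It therefore satisfies all four axioms on a round sphere, although it violates (b) on the line. For measures that are invariant only under isometries of the supports, axiom (c) forces just the partial isometries to extend. Our proof uses contractions in Lemma 4.1, and we leave the corresponding question open.

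**Conjecture 1.** *A complete separable length space in which every isometry between subsets extends to an isometry of the whole space is locally compact.*
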